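# Tolerance to Gain Mismatch in Dynamic Feedback Consensus of Networked Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Wang's dynamic-feedback adaptive controller synchronizes uncertain Lagrangian systems under switching topology, provided that all systems share one gain. This paper asks how accurately that gain must be shared. We let the systems use scalar gains in $[\alpha,(1+\epsilon)\alpha]$, and we require consensus under every delay-free, uniformly jointly rooted switching topology of weighted degree at most $d$. If $d\le\alpha$, every mismatch is harmless. If $d>\alpha$, an arbitrarily small mismatch can make three systems diverge under directed switching. Our main result concerns balanced and undirected switching with $d>\alpha$: for fixed $d/\alpha$, the mismatch that $n$ systems can tolerate is of exact order $(\ln n)/n$. Divergence is produced by periodic topologies of long period, with any prescribed dwell time. The matching convergence result follows from a majorization invariant of the adjoint system.

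**Index Terms—** Dynamic feedback, gain mismatch, switching topology, Lagrangian systems, majorization.

## I. Introduction

Consensus of Lagrangian systems with unknown parameters is commonly obtained by combining a consensus protocol with the adaptive controller of Slotine and Li [1]; see, e.g., [2]–[4]. In [3], [4] the reference velocity is a static function of relative positions, so it jumps when the topology switches. Wang [5] removed this obstacle by generating the reference velocity dynamically. The resulting controller needs only relative measurements of the neighbors, and it works on jointly rooted directed graphs. Its analysis rests on the sliding vectors $\dot q_i+\alpha q_i$, which obey a first-order consensus equation. This reduction requires the same $\alpha$ in every system, as does the extension in [6]. The systems must therefore agree on a number before they can agree on a position.

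Heterogeneous gains have been studied on fixed directed graphs [7]. Mei [8] constructs different, model-reference controllers that need no common gain under switching. Sufficient gain conditions for second-order agents under switching are also available by embedding them in a first-order network [9]. These results do not determine what happens to the controller of [5] when its gains differ. Robustness of exponential stability gives a tolerance for each individual switching signal, but that tolerance depends on the signal.

In this paper, we determine the tolerance that is valid for all uniformly jointly rooted switching signals. We consider scalar gains with smallest value $\alpha$, weighted degrees at most $d$, no delays, and the usual boundedness properties of robot dynamics. For directed topologies and $n\ge3$ systems, consensus is guaranteed if and only if the gains are equal or $d\le\alpha$. For balanced topologies with fixed $d/\alpha>1$, the tolerable relative mismatch is positive and has exact order $(\ln n)/n$. The order is the same for undirected topologies. Thus symmetry of the interaction protects each finite network, but gives no protection that is uniform in its size. To our knowledge, neither necessary conditions nor a dependence on $n$ were previously known for this problem.

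Two effects produce the order $(\ln n)/n$. A relative mismatch $\epsilon$ lets one system overshoot the group by a power of $\epsilon$. It also turns symmetric switching into biased averaging, much as in a flashing ratchet [10], and a chain of $n$ systems then discriminates between its two ends by a factor exponential in $\epsilon n$. To show that nothing worse can happen, we bound the total interaction between the systems. Such bounds were obtained for first-order networks from weighted sums of sorted states by Hendrickx and Tsitsiklis [11], and adjoint variables were used for related purposes by Touri and Nedić [12]. Our system has memory terms of both signs, and the main technical step is to preserve a majorization bound [13] in their presence.

## II. Preliminaries

### A. Graph Theory

Consider $n\ge2$ systems. The weight $w_{ij}(t)\ge0$ is positive if system $i$ senses system $j$, in which case $j$ is a neighbor of $i$. We set $w_{ii}=0$ and $d_i(t)=\sum_jw_{ij}(t)$. The Laplacian $L(t)$ has diagonal entries $d_i(t)$ and off-diagonal entries $-w_{ij}(t)$. A graph is *rooted*, or contains a directed spanning tree, if some vertex can be reached from every other vertex by passing to neighbors.

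Fix $d>0$. A switching topology is *admissible* if:

1. it switches among finitely many weighted graphs, with some dwell time $T_D>0$;
2. for some $T>0$, the union of the graphs over every interval of length $T$ is rooted;
3. $d_i(t)\le d$ for all $i$ and $t$.

These are the assumptions of [5], with the degree bound made explicit. The constants $T_D$ and $T$ may depend on the topology. After enlarging $T$, there is $\delta>0$ such that, for every $t$, the edges satisfying

$$
\int_t^{t+T}w_{ij}(\sigma)\,d\sigma\ge\delta \tag{1}
$$

form a rooted graph. A topology is *balanced* if $\sum_jw_{ij}(t)=\sum_jw_{ji}(t)$ for all $i,t$. It is *undirected* if $w_{ij}(t)=w_{ji}(t)$ for all $i,j,t$.

*Lemma 1 ([14], [15]):* Under conditions 1 and 2, the differences $x_i-x_j$ of the solutions of $\dot x=-L(t)x$ decay exponentially, uniformly in the initial time.

### B. Equations of Motion of Lagrangian Systems

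System $i$ has configuration $q_i\in\mathbb R^m$, control torque $\tau_i$, and smooth dynamics

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i. \tag{2}
$$

We assume the following properties, which hold for revolute-joint arms and for point masses [16].

*Property 1:* $M_i$ is symmetric and uniformly positive definite.

*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$, with a known smooth regressor $Y_i$ and an unknown constant vector $\vartheta_i$.

*Property 4:* $C_i$ and $Y_i$ are bounded, uniformly in $q_i$, when their other arguments are bounded.

## III. Consensus With Gain Mismatch and Directed Switching Topology

Let system $i$ implement the controller of [5] with its own gain $\alpha_i>0$:

$$
\dot z_i=-\alpha_i\dot q_i-\sum_jw_{ij}(t)\big[(\dot q_i-\dot q_j)+\alpha_i(q_i-q_j)\big],\qquad s_i=\dot q_i-z_i, \tag{3}
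$$

$$
\tau_i=-K_is_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\hat\vartheta_i,\qquad
\dot{\hat\vartheta}_i=-\Gamma_iY_i^T(q_i,\dot q_i,z_i,\dot z_i)s_i. \tag{4}
$$

The matrices $K_i$ and $\Gamma_i$ are symmetric positive definite and otherwise arbitrary.

We say that the network *reaches consensus* if $q_i-q_j\to0$ and $\dot q_i\to0$ for every initial condition. We say that it *diverges* if $\max_{i,j}|q_i-q_j|+\max_i|\dot q_i|$ grows exponentially for a nonempty open set of initial conditions.

*Remark 1:* If system $j$ could transmit $q_j+\dot q_j/\alpha_j$, the neighbors could be coupled through these vectors, and no common gain would be needed. The question arises because (3) uses only sensed relative motion, which is the motivation of [5].

**Theorem 1.** *Let $n\ge3$ and $\alpha=\min_i\alpha_i$. If $d\le\alpha$, or if all the gains are equal, then the network (2)–(4) reaches consensus under every admissible topology. Otherwise, for every $T_D>0$, it diverges under some periodic admissible topology with dwell time $T_D$.*

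We prepare the proof by reducing the problem to a linear system. Put $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ and consider, for $q,v\in\mathbb R^n$,

$$
\dot q=v,\qquad \dot v=-[\Lambda+L(t)]v-\Lambda L(t)q. \tag{5}
$$

The vector $y=(q_1-q_2,\dots,q_{n-1}-q_n,v)$ satisfies a closed equation $\dot y=A(t)y$ with bounded $A(t)$.

**Proposition 1.** *If $\dot y=A(t)y$ is uniformly exponentially stable, then the network reaches consensus. If the topology is periodic and the monodromy matrix of (5) has an eigenvalue of modulus greater than one, then the network diverges.*

*Proof:* The first part follows the argument of [5]. The function

$$
V_i=\tfrac12s_i^TM_is_i+\tfrac12(\hat\vartheta_i-\vartheta_i)^T\Gamma_i^{-1}(\hat\vartheta_i-\vartheta_i)
$$

satisfies $\dot V_i=-s_i^TK_is_i$. Hence $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat\vartheta_i\in\mathcal L_\infty$. In each of the $m$ coordinates, (3) gives

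$$
\dot q=z+s,\qquad \dot z=-(\Lambda+L)z-\Lambda Lq-(\Lambda+L)s.
$$

Solutions therefore exist for all time. With $z$ in place of $v$, we have $\dot y=A(t)y+G(t)s$ for a bounded matrix $G(t)$.

Under uniform exponential stability, $y$ is bounded and tends to zero. Thus $z_i$, $\dot z_i$ and $\dot q_i$ are bounded. The equation

$$
M_i\dot s_i+(C_i+K_i)s_i=Y_i(\hat\vartheta_i-\vartheta_i)
$$

and Properties 1 and 4 show that $\dot s_i$ is bounded. Barbalat's lemma gives $s_i\to0$, and so $\dot q_i\to0$.

For the second part, let $P$ be the period and $\lambda$ the unstable eigenvalue. Passing to $y$ removes only the fixed direction $(1_n,0)$, so $\lambda$ is an eigenvalue of the monodromy matrix of $A(t)$. Let $\ell^*$ be a corresponding left eigenvector. For initial conditions with $\sum_iV_i(0)<1$, the signal $s$ has a uniform bound. In the first coordinate we therefore have

$$
|\ell^*y((k+1)P)|\ge|\lambda|\,|\ell^*y(kP)|-c_0
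$$

with a fixed $c_0$. This forces exponential growth if $|\ell^*y(0)|>c_0/(|\lambda|-1)$. The two strict inequalities define an open set. It is nonempty, since we may take $\dot q_i(0)=z_i(0)$ and $\hat\vartheta_i(0)=\vartheta_i$ for any $y(0)$. Finally, $\dot q-z$ is bounded, and $A(t)$, $G(t)$ are bounded, so the growth passes to $\dot q$ in place of $z$ and to intermediate times. ∎

All remaining proofs concern (5). Rescaling time divides the gains and the weights by $\alpha$, so **in the proofs we take $\alpha=1$**. Define

$$
r_i=v_i/\alpha_i,\qquad x_i=q_i+r_i,\qquad \theta_{ij}=\alpha_j/\alpha_i-1.
$$

Then (5) becomes

$$
\dot x_i=\sum_jw_{ij}(x_j-x_i+\theta_{ij}r_j),\qquad \dot r_i=-\alpha_ir_i+\dot x_i. \tag{6}
$$

A state is *at rest* if $v=0$.

**Lemma 2.** *Hold the graph fixed in (5).*

1. *A system $i$ without neighbors keeps $x_i$ constant and comes to rest at $x_i$. A system whose only neighbor is $i$ comes to rest at the same point.*
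2. *If $i$ and $j$ sense only each other, both with weight $w$, then both come to rest at*
$$
\tfrac12\big[x_i+x_j+w(\alpha_i^{-1}-\alpha_j^{-1})(q_i-q_j)\big], \tag{7}
$$
*evaluated at the initial time.*

*Proof:* For constant $L$, the vector $\zeta=v+Lq$ satisfies

$$
\dot\zeta=-\Lambda\zeta,\qquad \dot q=-Lq+\zeta. \tag{8}
$$

The first assertion follows from (6) and (8). In the second, (8) gives $q_i-q_j\to0$ and $\dot q_i+\dot q_j=\zeta_i+\zeta_j$. Integration yields (7). ∎

Eigenvalues depend continuously on the matrix. To prove divergence, it therefore suffices to find an eigenvalue greater than one for a limit of monodromy matrices. We may thus hold a graph "for infinite time," or repeat a block of graphs indefinitely, whenever the transition matrices converge. Sufficiently large finite durations and repetition counts then give a periodic topology with the same graphs and the required dwell time.

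*Proof of Theorem 1:* If the gains are equal, then $\theta_{ij}=0$. Lemma 1 and (6) give uniform exponential stability, which recovers the result of [5].

If $d\le1$, we use a first-order embedding of the kind employed in [8], [9]. With $\xi_i=q_i+v_i$, equation (5) gives $\dot q_i=\xi_i-q_i$ and

$$
\dot\xi_i=\sum_jw_{ij}\big[(\xi_j-\xi_i)+(\alpha_i-1)(q_j-\xi_i)\big]+(\alpha_i-1)(1-d_i)(q_i-\xi_i).
$$

All coefficients are nonnegative. This is a first-order network on $2n$ vertices in which $q_i$ always senses $\xi_i$, and $\xi_i$ senses $\xi_j$ whenever $w_{ij}>0$. It satisfies the assumptions of Lemma 1, and Proposition 1 gives consensus.

Now let $d>1$, $\alpha_1=1$ and $\alpha_2=a>1$. Start at rest with system 1 at position 1 and all others at 0. Apply three graphs in turn:

1. System 2 senses system 1 with weight $d$ for a time $T_1\ge T_D$.
2. Systems 1 and 2 sense each other with weight $d$ for infinite time.
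3. Systems $2,4,\dots,n$ sense system 3 with weight $d$ for infinite time.

Their union is rooted at 3. After the first graph, (6) gives

$$
p:=1-x_2=e^{-dT_1},\qquad r_2=dp\int_0^{T_1}e^{(d-a)u}\,du.
$$

Put $\nu=d(1-1/a)$. By (7), the second graph brings systems 1 and 2 to

$$
1+\Delta,\qquad \Delta=\tfrac12\big[\nu(p+r_2)-p\big]. \tag{9}
$$

As $T_1\to\infty$, the ratio $\nu(p+r_2)/p$ tends to infinity if $a\le d$, and to $d(a-1)/(a-d)>1$ if $a>d$. Hence $\Delta>0$ for large $T_1$. The third graph returns system 2 to 0. The initial state is thus an eigenvector with eigenvalue $1+\Delta>1$, and Proposition 1 applies. ∎

*Remark 2:* By (8), a fixed rooted graph gives consensus for all positive gains. The failure in Theorem 1 is caused by switching.

## IV. Consensus With Gain Mismatch and Balanced Switching Topology

The preceding construction relies on one system copying another without disturbing it. No single balanced graph allows this. In this section the gains lie in $[\alpha,(1+\epsilon)\alpha]$ with $\epsilon>0$, and $\bar d=d/\alpha>1$.

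**Theorem 2.** *The network (2)–(4) reaches consensus under every admissible balanced topology if either*

$$
\epsilon\,\bar d\,n<1, \tag{10}
$$

*or*

$$
\epsilon\le3^{-12\bar d}\quad\text{and}\quad n\le\frac1{84\bar d^{\,2}}\,\frac{\ln(1/\epsilon)}{\epsilon}. \tag{11}
$$

**Theorem 3.** *For every $T_D>0$ there is $\epsilon_0>0$, depending only on $\bar d$ and $\alpha T_D$, with the following property. If $\epsilon\le\epsilon_0$ and*

$$
n\ge\frac{36(\bar d+1)}{\bar d(\bar d-1)}\,\frac{\ln(1/\epsilon)}{\epsilon}, \tag{12}
$$

*then there are gains in $\{\alpha,(1+\epsilon)\alpha\}$ and a periodic admissible undirected topology with dwell time $T_D$ for which the network diverges.*

Let $\epsilon^*(n)$ be the supremum of those $\epsilon$ for which consensus holds for all gains in $[\alpha,(1+\epsilon)\alpha]$ and all admissible balanced topologies. For $\epsilon=c(\ln n)/n$ we have $\epsilon^{-1}\ln(1/\epsilon)=(1+o(1))n/c$. The two theorems therefore give the following result, for any plants satisfying Properties 1–4 and any $K_i,\Gamma_i$.

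**Corollary 1.** *For fixed $\bar d>1$,*

$$
\frac1{84\bar d^{\,2}}\le\liminf_{n\to\infty}\frac{n\,\epsilon^*(n)}{\ln n}\le\limsup_{n\to\infty}\frac{n\,\epsilon^*(n)}{\ln n}\le\frac{36(\bar d+1)}{\bar d(\bar d-1)}.
$$

*The same bounds hold if only undirected topologies, or only a prescribed dwell time, are allowed.*

Theorem 2 rests on a bound for the total interaction, which needs no connectivity. Recall that $\alpha=1$ in the proofs, so $\bar d=d$ and $|\theta_{ij}|\le\epsilon$.

**Proposition 2.** *Assume (10) or (11). There is $c=c(n,d,\epsilon)$ such that, under every balanced switching topology with degrees at most $d$, the solutions of (6) satisfy*

$$
\int_{t_0}^\infty f(t)\,dt\le c\,|y(t_0)|\quad\text{for all }t_0,\qquad f=\sum_{i,j}w_{ij}|x_j-x_i|. \tag{13}
$$

*Proof:* Both row sums and column sums of $(w_{ij})$ are at most $d$. Either assumption implies $\epsilon d<1/2$.

*Step 1: The adjoint system.* Fix $t_1>t_0$ and put $J_{ij}=\operatorname{sgn}(x_j-x_i)$. A prime denotes differentiation in the reversed time $\sigma=t_1-t$. Starting from $\mu=\rho=0$ at $\sigma=0$, solve

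$$
\begin{aligned}
\mu_j'&=\sum_iw_{ij}(\mu_i+e_{ij})-\sum_iw_{ji}(\mu_j+e_{ji}),\qquad e_{ij}=J_{ij}-\rho_i,\\
\rho_j'&=-\alpha_j\rho_j-\sum_iw_{ij}\theta_{ij}(\mu_i-\rho_i).
\end{aligned} \tag{14}
$$

The solution is absolutely continuous, and identities between derivatives are understood almost everywhere. We have $\sum_j\mu_j=0$. Using (6) and (14),

$$
\frac{d}{dt}\sum_j(\mu_jx_j-\rho_jr_j)=-\sum_{i,j}w_{ij}J_{ij}(x_j-x_i)=-f.
$$

Consequently

$$
\int_{t_0}^{t_1}f\,dt=\sum_j\big[\mu_j(x_j-x_1)-\rho_jr_j\big]\Big|_{t=t_0}.
$$

It suffices to bound $\mu$ and $\rho$ in terms of $n,d,\epsilon$ alone.

*Step 2: A majorization bound.* We will choose numbers $\psi_1>\dots>\psi_n$ with $\psi_{n+1-l}=-\psi_l$. Put $B=\psi_1$ and, for $1\le k<n$,

$$
\lambda_k=\tfrac12(\psi_k+\psi_{k+1}),\qquad \gamma_k=\tfrac12(\psi_k-\psi_{k+1}).
$$

Define

$$
F(\mu,\lambda)=\sum_j(\mu_j-\lambda)^+,\qquad S_k=F(\psi,\lambda_k)-F(\mu,\lambda_k).
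$$

Since $\sum_l\psi_l=0$ and $\psi_n<\lambda_k<\psi_1$, every $S_k(0)$ is positive. We claim that all $S_k$ remain positive. Suppose not, and let $\sigma_1$ be the first time at which one of them vanishes. We work on $[0,\sigma_1]$.

For any set $\mathcal I$ of $k$ indices, $1\le k<n$,

$$
\sum_{j\in\mathcal I}\mu_j\le F(\mu,\lambda_k)+k\lambda_k\le F(\psi,\lambda_k)+k\lambda_k=\psi_1+\dots+\psi_k.
$$

For $k=0$ and $k=n$, both extreme sides are zero. It follows that

$$
|\mu_j|\le B,\qquad F(\mu,\lambda)\le F(\psi,\lambda)\quad\text{for every real }\lambda. \tag{15}
$$

Let $R$ be the maximum of all $|\rho_j|$ on $[0,\sigma_1]$. Since $\alpha_j\ge1$, (14) gives

$$
|\rho_j(\sigma)|\le\epsilon\int_0^\sigma e^{-u}\Big[\sum_iw_{ij}(|\mu_i|+|\rho_i|)\Big](\sigma-u)\,du. \tag{16}
$$

Thus $R\le\epsilon d(B+R)$, that is,

$$
R\le\frac{\epsilon dB}{1-\epsilon d}\le2\epsilon dB. \tag{17}
$$

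Once the claim is established, (15) and (17) are the bounds required in Step 1.

Fix $k$, drop it from the notation, and put $h_j=\mu_j-\lambda$. We use the identity

$$
(h-\gamma)^++(h+\gamma)^+-2h^+=(\gamma-|h|)^+.
$$

The function $F(\psi,\cdot)$ is affine on $[\lambda-\gamma,\lambda+\gamma]$. Hence (15) yields

$$
\sum_j(\gamma-|h_j|)^+\le2S. \tag{18}
$$

Call $(i,j)$ *crossing* if exactly one of $h_i,h_j$ is positive, and write $\sum^\times$ for a sum over crossing ordered pairs. By balance, the first equation of (14) also holds with $h$ in place of $\mu$. Sum it over $\{j:h_j>0\}$. The terms internal to this set cancel, leaving

$$
S'\ge{\sum}^{\times}w_{ij}\big(|h_i|-|e_{ij}|\big). \tag{19}
$$

*Step 3: The case (10).* Take $\psi_l=\gamma(n+1-2l)$, so that $B=(n-1)\gamma$. By (10), $\epsilon d(n-1)/(1-\epsilon d)<1$. By (17), we can therefore choose $\gamma$, depending only on $n,d,\epsilon$, so large that $|e_{ij}|\le1+R\le\gamma$. Then (18) and (19) give $S'\ge-2dS$. Hence $S(\sigma_1)>0$ for every $k$, a contradiction.

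*Step 4: The case (11).* Here $\sqrt\epsilon\le1/(4d)$. Put

$$
\beta=\frac1{6d},\qquad \tanh\kappa=6\epsilon d,\qquad H=\frac2{\epsilon d},\qquad \psi_l=H\sinh\big(\kappa(n+1-2l)\big).
$$

Since $6\epsilon d\le1/2$, we have $\kappa\le7\epsilon d$. Condition (11) now gives

$$
B\le\tfrac12He^{\kappa n}\le\tfrac12H\epsilon^{-\beta/2}\le\tfrac16H\epsilon^{-\beta}.
$$

Moreover,

$$
\lambda=H\sinh(\kappa(n-2k))\cosh\kappa,\qquad \gamma=H\cosh(\kappa(n-2k))\sinh\kappa,
$$

so $\gamma\ge6\epsilon d\max\{H,|\lambda|\}$. Each of the three terms in

$$
\eta:=2+\epsilon d|\lambda|+6d\epsilon^{1+\beta}B
$$

is therefore at most $\gamma/6$, and

$$
\eta\le\gamma/2. \tag{20}
$$

We next improve (17). Define

$$
I_j=\sum_iw_{ij}|h_i|,\qquad D_j=\sum_{i:\,(i,j)\text{ crossing}}w_{ij}|h_i|,\qquad
U_j(\sigma)=\int_0^\sigma e^{-3du}D_j(\sigma-u)\,du.
$$

Multiply the equation for $h_j$ by $1$ if $h_j>0$, and by $-1$ otherwise. This gives

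$$
|h_j|'\ge I_j-2D_j-d|h_j|-2d(1+R).
$$

In particular, $I_j\le|h_j|'+3d|h_j|+2D_j+2d(1+R)$. Integration against $e^{-3du}$ yields

$$
\int_0^\sigma e^{-3du}I_j(\sigma-u)\,du\le|h_j(\sigma)|+2U_j(\sigma)+1+R. \tag{21}
$$

In (16), use $|\mu_i|\le|\lambda|+|h_i|$, and split the integral containing $I_j$ at $u=\beta\ln(1/\epsilon)$. Before this point, $\epsilon e^{-u}\le\sqrt\epsilon\,e^{-3du}$. After it, use $I_j\le2dB$. Together with (21), this gives

$$
|\rho_j|\le\epsilon d(|\lambda|+R)+2d\epsilon^{1+\beta}B+\sqrt\epsilon\,(|h_j|+2U_j+1+R).
$$

By (17), $(\epsilon d+\sqrt\epsilon)R\le4d\epsilon^{3/2}B\le4d\epsilon^{1+\beta}B$. Hence

$$
|e_{ij}|\le\eta+\sqrt\epsilon\,(|h_i|+2U_i). \tag{22}
$$

Put $D=\sum_jD_j=\sum^\times w_{ij}|h_i|$ and $U=\sum_jU_j$, so that $U'=-3dU+D$. By (20), $\eta\le\frac12|h_i|+\frac12(\gamma-|h_i|)^+$. Thus (18) gives

$$
{\sum}^\times w_{ij}\eta\le\tfrac12D+dS.
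$$

Substituting this and (22) into (19), and using $\sqrt\epsilon\le1/4$, we obtain

$$
S'\ge\tfrac14D-dS-\tfrac d2U.
$$

Therefore

$$
(S-U/4)'\ge-d\,(S-U/4).
$$

Since $U(0)=0$ and $U\ge0$, we conclude that $S(\sigma_1)\ge e^{-d\sigma_1}S(0)>0$ for every $k$. This contradiction proves the claim. ∎

*Remark 3:* The bound (17) alone gives a tolerance of order $1/n$. The logarithm comes from (22). The recent memory $\rho_i$ is small unless system $i$ is far from the level $\lambda$, or its recent interactions across that level have already increased $S$.

*Proof of Theorem 2:* From (6) and balance,

$$
\sum_i|\dot x_i|\le f+\epsilon d\sum_j|r_j|,\qquad
\int_{t_0}^{t_1}|r_j|\,dt\le|r_j(t_0)|+\int_{t_0}^{t_1}|\dot x_j|\,dt.
$$

Since $\epsilon d<1$, Proposition 2 bounds the $\mathcal L_1$ norms of $\dot x$ and $r$ on $[t_0,\infty)$ by a constant times $|y(t_0)|$.

For an edge satisfying (1),

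$$
|x_i(t)-x_j(t)|\le\int_t^{t+T}\big(\delta^{-1}f+|\dot x_i|+|\dot x_j|\big)\,d\sigma.
$$

These edges form a rooted graph. Summing along its paths and integrating in $t$ gives

$$
\int_{t_0}^\infty|y(t)|\,dt\le c_1|y(t_0)|,
$$

with $c_1$ independent of $t_0$.

We finish with Datko's argument [17]. Since $A(t)$ is bounded, $|y(t)|\le c_2\int_t^{t+1}|y|$, and so $|y(t)|\le c_3|y(t_0)|$ whenever $t\ge t_0$. Applying this from every intermediate time gives

$$
(t-t_0)|y(t)|\le c_3\int_{t_0}^t|y|\le c_1c_3|y(t_0)|.
$$

Thus $|y|$ is halved within a fixed time. The system is uniformly exponentially stable, and Proposition 1 applies. ∎

*Proof of Theorem 3:* Call a system *slow* if its gain is $1$, and *fast* if its gain is $a=1+\epsilon$. Assume $\epsilon<\min\{1/d,(d-1)/4\}$, and put

$$
\nu=d(1-1/a)\in[d\epsilon/2,\,1).
$$

*Step 1: Biased averaging on undirected graphs.* A *chain* is a path $i_1,j_1,\dots,i_N,j_N$ of alternately slow and fast systems, followed by a *tail* of any number of fast systems. Give the edges $\{j_k,i_{k+1}\}$ weight $d/2$, and all other edges weight $d$.

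Activate the edges one at a time, each for infinite time. By (7), on a state at rest, an activation replaces the two positions by a weighted mean. The weights are in the following ratios:

| Edge | Ratio of weights |
|---|---|
| $\{i_k,j_k\}$ | $(1+\nu):(1-\nu)$, in favor of $i_k$ |
| $\{j_k,i_{k+1}\}$ | $(1+\nu/2):(1-\nu/2)$, in favor of $i_{k+1}$ |
| between fast systems | $1:1$ |

Since the chain is a path, some positive probability vector $\pi$ has these ratios on its edges. Every activation preserves $\pi^Tq$. One sweep through the edges is an irreducible stochastic matrix with positive diagonal. Repeated sweeps therefore bring the whole chain to rest at $\pi^Tq$.

We have

$$
\ln\frac{\pi(i_k)}{\pi(i_{k+1})}=2\operatorname{artanh}\nu-2\operatorname{artanh}(\nu/2)\ge\nu.
$$

Consequently the *head* $i_1$ has the largest weight, and each tail system has weight at most

$$
\omega=e^{-(N-1)\nu}. \tag{23}
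$$

*Step 2: An overshoot.* Split the network into two chains $\mathcal A$ and $\mathcal B$ with the same $N$. The tail of $\mathcal A$ consists of $N_1$ groups of $N_0$ systems. The tail of $\mathcal B$ contains one distinguished system $j_0$ and all remaining systems. The integers $N,N_0,N_1$ are chosen below. Start at rest, with $\mathcal A$ at 1 and $\mathcal B$ at 0.

Connect $j_0$ to the $N_1$ groups in turn. Each connection is an undirected star with edge weights $d/N_0$, held for time $T_D$. All participants are fast, so (6) reduces to $\dot x=-Lx$ among them. Each new group starts at $x=1$. Hence $x_{j_0}$ is nondecreasing, and each star multiplies $p=1-x_{j_0}$ by

$$
\frac{1+N_0e^{-d(1+1/N_0)T_D}}{1+N_0}.
$$

This factor tends to $e^{-dT_D}$ as $N_0\to\infty$. Put $b=(1+d)/2<d$, and fix $N_0$, independently of $\epsilon$, so that the factor is at most $e^{-bT_D}$.

At time $t^*=N_1T_D$, equation (6) and the monotonicity of $x_{j_0}$ give

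$$
p\le e^{-bt^*},\qquad r_{j_0}\ge e^{-at^*}(1-p).
$$

In particular, $p+r_{j_0}\ge e^{-at^*}$. Also $p+r_{j_0}=1-q_{j_0}\le1$, because $\dot q_{j_0}=a(x_{j_0}-q_{j_0})$ and $x_{j_0}\ge0$. The stars conserve $\sum_ix_i$, so the nonnegative deficits $1-x_i$ in the tail of $\mathcal A$ add up to $1-p\le1$.

Now connect $j_0$ to the head of $\mathcal A$ with weight $d$, for infinite time. Every other system comes to rest at its current value of $x$. As in (9), these two come to rest at $1+\Delta$, where

$$
\tfrac12\big(\nu e^{-at^*}-e^{-bt^*}\big)\le\Delta\le\tfrac12.
$$

Choose $N_1$ to be the least positive integer with $e^{-(b-a)t^*}\le\nu/2$. Since $b-a\ge(d-1)/4$ and $\nu\ge\epsilon/2$,

$$
t^*\le T_D+\frac4{d-1}\ln\frac4\epsilon.
$$

Thus $N_1=O(\ln(1/\epsilon))$. Using $a\le2$, we obtain for sufficiently small $\epsilon$

$$
\Delta\ge\frac\nu4e^{-at^*}\ge\epsilon^{k_0},\qquad k_0=2+\frac8{d-1}. \tag{24}
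$$

*Step 3: Amplification.* Apply Step 1 to each chain. The head of $\mathcal A$ has weight at least $1/|\mathcal A|$. By (23), $\mathcal A$ comes to rest at a value $q_{\mathcal A}\ge1+\Delta/|\mathcal A|-\omega$, and $\mathcal B$ at a value $q_{\mathcal B}\le2\omega$. Choose

$$
N=1+\left\lceil\frac{2(k_0+2)}{d\epsilon}\ln\frac1\epsilon\right\rceil.
$$

Then $\omega\le\epsilon^{k_0+2}$ and $|\mathcal A|=O(\epsilon^{-1}\ln(1/\epsilon))$. By (24), for sufficiently small $\epsilon$,

$$
q_{\mathcal A}-q_{\mathcal B}\ge1+\frac{\epsilon^{k_0}}{|\mathcal A|}-3\epsilon^{k_0+2}>1.
$$

The states at rest that are constant on each chain form an invariant plane of the limiting monodromy matrix. Its eigenvalues on this plane are $1$ and $q_{\mathcal A}-q_{\mathcal B}$. The union of the graphs is connected, and all degrees are at most $d$. Proposition 1 gives divergence.

The construction works for every $n\ge4N+N_0N_1+1$. For small $\epsilon$, this number is at most $9(k_0+2)d^{-1}\epsilon^{-1}\ln(1/\epsilon)$, which is the right-hand side of (12). ∎

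## V. Examples

*Three systems.* Take $\alpha_1=1$, $\alpha_2=2$ and $d=2$ in the proof of Theorem 1. Then $\nu=1$, and (9) gives the limiting multiplier $1+T_1e^{-2T_1}$. It exceeds one for every $T_1>0$. Any three plants therefore diverge when the other two graphs are held long enough, whatever $K_i$ and $\Gamma_i$ are.

*Six robots.* The simulation in [5] uses $n=6$, $\alpha=3$ and unit weights. If each robot has at most three neighbors at a time, Theorem 1 permits arbitrary gains $\alpha_i\ge3$. With any number of neighbors we have $d\le5$, and (10) guarantees consensus under admissible balanced switching for all gains in $[3,3.3)$.

*Static feedback.* Consider point masses with known masses $m_i$. Dropping the impulses at switching times from the static design of [3], [4] leaves the control law

$$
\tau_i=-k_i\Big[\dot q_i+\sum_jw_{ij}(q_i-q_j)\Big]-m_i\sum_jw_{ij}(\dot q_i-\dot q_j).
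$$

The closed loop is exactly (5), with $\alpha_i=k_i/m_i$. Theorems 1–3 therefore apply to this controller as well. With a common gain $k_i=k$, unequal masses play the role of the mismatch.

## VI. Conclusion

We have determined how closely the scalar gains in the dynamic feedback of [5] must agree if consensus is required under all admissible delay-free topologies. They need not agree when the weighted degree does not exceed the smallest gain. Above this threshold, directed switching among three or more systems requires exact agreement, while balanced and undirected switching tolerate a relative mismatch of exact order $(\ln n)/n$. The two constants in Corollary 1 do not match, and the exact constant remains open. So do the tolerance under a prescribed connectivity window and the effect of communication delays.
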